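# THE COMPLEXITY OF IDENTIFIABILITY FOR ReLU NETWORKS

Claude

*Autonomous unpublished manuscript*

A ReLU network is *identifiable* if every network with the same architecture and the same function arises from it by permuting and rescaling neurons. How hard is it to tell whether a given network has this property? We determine the worst-case answer, for networks with rational weights on a cube or on the whole input space. Non-identifiability is polynomial-time equivalent to deciding sentences $\exists \mathbf y\,\forall \mathbf x\,\Phi$ over the reals whose inequalities are bilinear. In particular, it is both $\exists\mathbb R$-hard and $\Sigma_2^p$-hard. The same holds for lossless compression at fixed depth, even when only two neurons are to be removed. Our construction also shows that every nonempty compact semialgebraic set is homeomorphic to the entire set of parameterisations of some network function, modulo permutation and scaling. Three hidden layers of non-increasing width suffice. The networks we build are not generic, and their last hidden layer has one unit (two before compression). The competing networks may have arbitrary real parameters.

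## 1 INTRODUCTION

Data constrain the function of a neural network, but it is the weights that we train, inspect and compress. It therefore matters when the first determines the second. For ReLU networks it can do so only up to two operations: reordering the units of a layer, and moving a positive factor from the outgoing to the incoming parameters of a unit.

Phuong & Lampert (2020) showed that every architecture with non-increasing hidden widths of at least two contains a network with no further redundancy among non-degenerate competitors. Later work has produced more sufficient conditions for uniqueness, a list of ways in which it fails, and classifications at small depth. A criterion that applies to every deep network is still missing.

We determine how complicated such a criterion must be. Given a network $h_\theta$ with rational parameters and a domain $\mathcal Z$, consider two questions.

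1. **Non-identifiability.** Does some network of the same architecture compute $h_\theta$ on $\mathcal Z$ without being a permutation and rescaling of $\theta$?
2. **Compression.** Given also an architecture of the same depth in which no layer is wider, does some network of that architecture compute $h_\theta$ on $\mathcal Z$?

Both ask for real parameters that work for all inputs. We write $\exists\mathbb R\forall_{\rm lin}$ for the class of problems that reduce to sentences $\exists\mathbf y\,\forall\mathbf x\,\Phi$, where $\Phi$ is a Boolean combination of inequalities that are affine in $\mathbf y$ and in $\mathbf x$ separately. This class contains the existential theory of the reals, $\exists\mathbb R$, and the second level of the polynomial hierarchy, $\Sigma_2^p$.

**Theorem 1.** *Let the domain be $\mathbb R^{d_0}$ or $(-1,1)^{d_0}$. Non-identifiability and compression are $\exists\mathbb R\forall_{\rm lin}$-complete under polynomial-time many-one reductions. Non-identifiability is already hard for bias-free networks of architecture*

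$$(d_0,d_1,d_2,1,1),\qquad d_0=d_1>d_2. \tag{1}$$

*Compression is already hard from $(d_0,d_1,d_2+1,2,1)$ to the architecture (1).*

Comparing two given networks is a problem in coNP. So, unless the polynomial hierarchy collapses, identifiability cannot be decided in polynomial time even with a free equivalence checker. Nor can it then be characterised by a short list of witnesses together with an efficient test to be passed on every activation pattern, since that would place a $\Pi_2^p$-hard problem in $\Sigma_2^p$.

The construction has a second consequence, which needs no complexity assumption.

**Theorem 2.** *For every nonempty compact semialgebraic set $Y$ there is a bias-free network $h_\theta$ with an architecture of the form (1) that has the following property. For every open $\mathcal Z\ni\mathbf 0$, the set of all $\eta$ of that architecture with $h_\eta=h_\theta$ on $\mathcal Z$, taken modulo permutation and scaling, is homeomorphic to $Y$.*

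We build a network in which a few weights have no visible effect, provided the last hidden unit stays inactive on a certain set of inputs. This proviso can encode any compact semialgebraic condition on those weights. The main work is to show that no other weight can change, however degenerate the competing network is.

Sections 3 to 5 introduce the notation, the logical normal form and the network. Section 6 deduces the theorems. The lemmas are proved in the Appendix.

## 2 RELATED WORK

Identifiability of tanh networks was studied by Sussmann (1992) and Fefferman (1994). For ReLU networks, Phuong & Lampert (2020) and Rolnick & Kording (2020) read parameters off the non-differentiabilities of the function, an idea we use throughout. Bona-Pellissier et al. (2023) gave further sufficient conditions. Extending Grigsby et al. (2023), Grillo & Montúfar (2026) found open sets of parameters that are identifiable among all competitors whenever the input and hidden widths are at least two. They also found minimal networks with positive-dimensional equivalence classes.

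Equivalence classes have been classified for one hidden layer (Petzka et al., 2020; Ramakrishnan, 2026). The closest work to ours is that of Gegenfurtner et al. (2026). They describe the generic classes for two hidden layers with $d_1\le d_0$, and obtain a polynomial-time equivalence test in that setting. Zhang & Bölcskei (2026) describe equivalence by logical rewriting, which may change the architecture. That a later ReLU can conceal earlier weights was observed by Grigsby et al. (2023) and Gegenfurtner et al. (2026). We show that this mechanism is universal.

Verification of ReLU networks is NP-hard (Katz et al., 2017). Training on finite data is $\exists\mathbb R$-complete and can require weights of high algebraic degree (Abrahamsen et al., 2021; Bertschinger et al., 2023). Those results constrain a network at finitely many inputs, whereas we prescribe its whole function. Serra et al. (2020) give algorithms for lossless compression, and Buchfuhrer & Umans (2011) prove $\Sigma_2^p$-completeness, under Turing reductions, of its analogue for Boolean formulas.

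Theorem 2 is in the tradition of Mnëv (1988). Removing strict inequalities with doubly exponentially small constants is a standard device; see Schaefer & Štefankovič (2024).

## 3 ReLU NETWORKS

Let $\sigma(t)=\max\{0,t\}$, applied entry-wise, and let $[n]=\{1,\dots,n\}$.

**ReLU network.** A network of architecture $(d_0,\dots,d_L)$, with $d_L=1$, has parameters $\theta=(\mathbf W_l,\mathbf b_l)_{l\in[L]}$ and computes

$$h_\theta(\mathbf z)=\mathbf W_L\,\sigma(\cdots\sigma(\mathbf W_1\mathbf z+\mathbf b_1)\cdots)+\mathbf b_L .$$

A unit is *active* if its pre-activation is positive. Primes mark the quantities of a second network $\eta$, the *competitor*.

**Parametric equivalence.** A *positive monomial matrix* is a permutation matrix times a positive diagonal matrix. We write $\theta\sim\eta$ if there are such matrices $\mathbf M_l$, with $\mathbf M_0$ and $\mathbf M_L$ identities, for which

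$$\mathbf W_l\mathbf M_{l-1}=\mathbf M_l\mathbf W_l',\qquad \mathbf b_l=\mathbf M_l\mathbf b_l',\qquad l\in[L]. \tag{2}$$

**Fibre.** For a given architecture, the *fibre* of $f:\mathcal Z\to\mathbb R$ is $\{\eta\mid h_\eta=f\text{ on }\mathcal Z\}/\!\sim$, with the quotient topology. A network is identifiable if the fibre of its function is a single point.

**Folds.** A function has a *fold* on a hyperplane if it is non-differentiable on a relatively open part of it. A function computed with one hidden layer has folds only on the hyperplanes of its units. Its gradient jump across such a hyperplane is constant away from the other hyperplanes.

## 4 BILINEAR SENTENCES

**Bilinear sentence.** This is a sentence $\exists\mathbf y\in\mathbb R^k\ \forall\mathbf x\in\mathbb R^m:\Phi$, where $\Phi$ is a Boolean formula with atoms $A(\mathbf y,\mathbf x)\ge0$. Each $A$ has rational coefficients and is affine in each of its two arguments. The class $\exists\mathbb R\forall_{\rm lin}$ consists of the problems with a polynomial-time many-one reduction to deciding such sentences.

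Reading signs as truth values shows that the class contains $\Sigma_2^p$. It contains $\exists\mathbb R$ because $y_1y_2=y_3$ is equivalent to $\forall x\,(x\ne y_2\vee y_1x=y_3)$.

Equality of two network functions is a closed condition, so we need a closed normal form.

**Max–min formula.** Such a formula $F(\mathbf y,\mathbf x)$ is built with $\max$ and $\min$ from linear forms in $\mathbf x$ whose coefficients are affine in $\mathbf y$. It defines the compact set

$$Y(F)=\{\mathbf y\in[-1,1]^k\mid F(\mathbf y,\mathbf x)\le0\text{ for all }\mathbf x\}.$$

**Lemma 1.** *Within the cube, closed half-spaces and equations $y_iy_j=y_n$ are defined by max–min formulas. Finite unions and intersections of sets so defined are again so defined, with additive formula size.*

**Lemma 2.** *From a bilinear sentence one can compute in polynomial time a max–min formula $F$ such that the sentence is true if and only if $Y(F)\ne\emptyset$.*

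We next flatten the formula to one layer and let each parameter occur only once.

**Test function.** A *test function* has the form

$$V_{\mathbf y}(\mathbf w)=\sum_{j=1}^J\varepsilon_j\,\sigma(\boldsymbol\alpha_j\cdot\mathbf w)-\sum_{i=1}^k|y_iu_i-v_i|,\qquad \mathbf w\in\mathbb R_{\ge0}^N. \tag{3}$$

Here $k\ge1$, $\varepsilon_j=\pm1$ and $v_i=v_i^+-v_i^-$, and the $u_i,v_i^+,v_i^-$ are $3k$ distinct coordinates of $\mathbf w$. Put

$$Y(V)=\{\mathbf y\in\mathbb R^k\mid V_{\mathbf y}(\mathbf w)\le0\text{ for all }\mathbf w\ge\mathbf 0\}.$$

Adding two terms that cancel, we may assume that every coordinate of $\mathbf w$ occurs in some $\boldsymbol\alpha_j$.

**Lemma 3.** *From a max–min formula $F$ one can compute a test function $V$ such that $Y(V)$ is obtained from $Y(F)$ by repeating coordinates. For rational $F$ this takes polynomial time.*

## 5 HIDDEN WEIGHTS

Fix a test function with $Y(V)\subseteq[-1,1]^k$. We construct bias-free networks $\theta(\mathbf y)$ of the form (1). Set

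$$r=J+2k+4,\qquad n_0=N+7k+5,\qquad s=n_0+r,\qquad q=2s^2 .$$

The second layer will have $d_2=r$ units.

**First layer.** Each of the following input coordinates has its own unit, which applies $\sigma$ to it. A hat marks the coordinate, and the same letter without a hat marks the activation.

- The $N$ *data* coordinates $\hat{\mathbf w}$, which include $\hat u_i$ and $\hat v_i^\pm$.
- The *masks* $\hat m_1,\dots,\hat m_k$.
- The *lifts* $\hat\ell_1,\hat\ell_2,\hat\ell_3$.
- The *budget* coordinates $\hat\beta_1,\hat\beta_2$.
- For each second-layer unit, $2q$ *controls*, half labelled $+$ and half labelled $-$.

There are also $6k$ *gates* $\sigma(\hat\beta_n-\lambda)$, where $n\in[2]$ and $\lambda$ runs over

$$\mathcal L=\{\hat m_i-\hat u_i,\ \ \hat m_i-\hat u_i-\hat v_i^+,\ \ \hat m_i-\hat u_i-\hat v_i^-\mid i\in[k]\}.$$

Thus $d_1=n_0+2qr$, and we add $6k$ unused inputs so that $d_0=d_1$. First-layer unit $a$ has weight vector $\boldsymbol\omega_a$ and hyperplane $\mathcal H_a$. These hyperplanes are pairwise distinct.

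Let $c$ be the sum of all control activations. Let $c_j$ be the sum of the control activations of second-layer unit $j$, signed by their labels. Define the *budget*, the *expense* and the *surplus* by

$$B=7\sum_{n=1}^2\Big(\beta_n-\sum_{\lambda\in\mathcal L}\sigma(\hat\beta_n-\lambda)\Big),\qquad E=\ell_1+\ell_2+\ell_3+14c,\qquad Q=B-E .$$

All three are linear in the first-layer activations.

**Second layer.** The pre-activations $p_j$ and outgoing weights $\varepsilon_j$ are as follows.

| Unit $j$ | Pre-activation $p_j$ | $\varepsilon_j$ |
|---|---|---|
| test unit $j\in[J]$ | $\boldsymbol\alpha_j\cdot\mathbf w+c_j$ | as in (3) |
| pair unit $(i,\pm)$, $i\in[k]$ | $m_i\pm(y_iu_i-v_i)+c_j$ | $-1$ |
| lift unit $n\in[3]$ | $\ell_n+c_j$ | $+1$ |
| veto unit, indexed by $0$ | $2E-B$ | $-1$ |

The controls of the veto unit enter only through $c$. We call the edges from $u_i$ to $(i,\pm)$ *hidden*. Their weights are the only ones that depend on $\mathbf y$.

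**Output.** With $G(\boldsymbol\tau)=\sum_j\varepsilon_j\sigma(\tau_j)$ and $S_{\mathbf y}=G(\mathbf p)$, the network computes $h_{\theta(\mathbf y)}=\sigma(S_{\mathbf y})$. The *target function* is

$$f=\sigma\big(\min\{S_{\mathbf 0},Q\}\big)=\sigma(S_{\mathbf 0})-\sigma\big(S_{\mathbf 0}-\sigma(Q)\big). \tag{4}$$

The last expression is a network of architecture $(d_0,d_1,r+1,2,1)$.

The controls let us steer individual second-layer units and so observe their weights. The veto charges for this. A surplus is available only where each $y_i$ drops out, either because $u_i=0$ or because both units of pair $i$ are active.

**Lemma 4.** *For $\mathbf y\in[-1,1]^k$ we have $0\le h_{\theta(\mathbf y)}-f\le\sigma(V_{\mathbf y}(\mathbf w))$ at every input. For $\mathbf y\in\mathbb R^k$ and open $\mathcal Z\ni\mathbf 0$, we have $h_{\theta(\mathbf y)}=f$ on $\mathcal Z$ if and only if $\mathbf y\in Y(V)$.*

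The central lemma says that $f$ has no other realisations in this architecture.

**Lemma 5.** *Let $\mathcal Z\ni\mathbf 0$ be open, and let $\eta$ be any real parameters of architecture $(d_0,d_1,r,1,1)$ with $h_\eta=f$ on $\mathcal Z$. Then $\eta\sim\theta(\mathbf y)$ for exactly one $\mathbf y\in\mathbb R^k$. This $\mathbf y$ depends continuously on $\eta$, and its entries lie in the field generated by those of $\eta$.*

**Proof idea.** Where the competitor's first layer is affine, all gradients of $h_\eta$ lie in a space of dimension at most $r$. We find a point at which all $r$ second-layer folds meet and the competitor's first layer is affine in enough directions. Counting folds there identifies its upper layers. We then show that the controls use up all $r$ gradient dimensions. The competitor therefore cannot imitate a first-layer fold in a later layer.

## 6 MAIN RESULT

Lemmas 4 and 5 combine into one statement.

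**Proposition 1.** *Let $V$ be a test function with $Y(V)\subseteq[-1,1]^k$, and let $\mathcal Z\ni\mathbf 0$ be open. Then $\mathbf y\mapsto\theta(\mathbf y)$ induces a homeomorphism from $Y(V)$ onto the fibre of $f$ in the architecture $(d_0,d_1,r,1,1)$. Both sets may be empty.*

**Proof of Theorem 1.** *Membership.* Quantify existentially over $\eta$, and universally over the input and all activations of both networks. The relation $a=\sigma(t)$ reads $(t\ge0\wedge a=t)\vee(t\le0\wedge a=0)$. Each pre-activation $t$ is affine in $\eta$ and affine in the preceding activations. So the statement "if the input lies in $\mathcal Z$ and the activations are correct, then the outputs agree" is bilinear. This settles compression.

For non-identifiability, also quantify universally over the matrices $\mathbf M_l$. Require that one of them is not positive monomial or that (2) fails. Being positive monomial is a short Boolean condition on the signs of the entries, and (2) is bilinear.

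*Hardness of compression.* Given a bilinear sentence, apply Lemmas 2 and 3 and output the network (4). By Proposition 1, it can be compressed to $(d_0,d_1,r,1,1)$ exactly when the sentence is true.

*Hardness of non-identifiability.* Take $F$ from Lemma 2 and introduce a new parameter $t$. Multiply the constant term of every coefficient of $F$ by $t$, and impose $|y_i|\le t$ using Lemma 1. The resulting formula defines the set

$$\{\mathbf 0\}\cup\{t\,(1,\mathbf y)\mid 0<t\le1,\ \mathbf y\in Y(F)\}.$$

Apply Lemma 3 to it and output $\theta(\mathbf 0)$, which computes $f$. If the sentence is false, the fibre is one point. If it is true, the fibre contains a segment starting at $\theta(\mathbf 0)$. $\square$

The last step also shows that it is $\exists\mathbb R\forall_{\rm lin}$-hard to decide whether a network fails to be *locally* identifiable, that is, isolated in its fibre.

**Proof of Theorem 2.** Rescale $Y$ into the cube. A closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities (Bochnak et al., 1998, Theorem 2.7.2). Add a coordinate for each monomial up to the largest degree that occurs. The resulting graph over $Y$ lies in a cube and is homeomorphic to $Y$. By Lemma 1 it equals some $Y(F)$. Take $V$ from Lemma 3 and let $\theta=\theta(\mathbf y)$ for any $\mathbf y\in Y(V)$. Proposition 1 gives the claim. $\square$

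**Corollary 1.** *Consider rational networks with architectures of the form (1), on $(-1,1)^{d_0}$.*

*(a) It is undecidable whether the fibre of a given network is simply connected.*

*(b) For every real algebraic number $\alpha$, some network has exactly one other parameterisation up to $\sim$, and the entries of any representative of it generate a field containing $\alpha$.*

*(c) For every $\kappa$ there is an identifiable network of size polynomial in $\kappa$ with the following property. Some of its second-layer weights can be changed, one of them from $0$ to $1$, while the function moves by at most $2^{-2^\kappa}$.*

*Proof.* (a) A finite simplicial complex is a union of faces of a standard simplex, and its vertices are rational. So the construction above is effective for it. Simple connectivity of finite complexes is undecidable, since triviality of finitely presented groups is (Rabin, 1958).

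(b) After a rational affine change, $0<\alpha<1$. Use $Y=\{0,\alpha\}$ with base point $0$, and the last assertion of Lemma 5.

(c) Take the union of the origin with the empty set defined by

$$y_0=1,\qquad t_0=\tfrac12,\qquad t_{n+1}=t_n^2\ \ (0\le n<\kappa),\qquad t_\kappa\le0 .$$

Then $\theta(\mathbf 0)$ is identifiable. Consider the point satisfying all of these constraints but the last. There the formula from the proof of Lemma 1 is at most $2^{-2^\kappa}\|\mathbf x\|_\infty$. By (5) and (6) below, $V_{\mathbf y}\le2^{-2^\kappa}$ on $[0,1]^N$. Now use Lemma 4. $\square$

**Discussion of assumptions.** The upper bound in Theorem 1 holds for all depths and widths. The lower bounds need only that the domain is a neighbourhood of the origin, because the constructed networks are positively homogeneous.

These networks have zero biases, many zero weights and a very narrow last hidden layer. They are not general in the sense of Phuong & Lampert (2020), and we prove no hardness result for generic or random parameters. Nothing is assumed about the competitor, which may have biases, repeated units, or units that never switch.

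## 7 DISCUSSION & FUTURE WORK

Deciding identifiability involves two kinds of difficulty. Competing weights can be forced to solve arbitrary polynomial systems, and they can be forced to do so subject to exponentially many conditions. Theorem 1 shows that bilinear sentences capture exactly this combination. Theorem 2 shows that a description of all equivalence classes at three hidden layers would have to account for every compact semialgebraic set.

Several questions remain.

- Do the theorems hold with two hidden layers?
- How hard is identifiability under the promise that the answer is constant near the given parameters?
- Is $\exists\mathbb R\forall_{\rm lin}$ smaller than the full $\exists\forall$ theory of the reals?

## REFERENCES

M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is ∃R-complete. *NeurIPS*, 2021.

S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

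S. Basu, M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *J. Symbolic Comput.*, 2010.

D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃R-complete. *NeurIPS*, 2023.

J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bona-Pellissier, F. Bachoc, F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. *Machine Learning*, 2023.

D. Buchfuhrer, C. Umans. The complexity of Boolean formula minimization. *J. Comput. Syst. Sci.*, 2011.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

J. M. Gegenfurtner, M. Grillo, G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

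G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

H. Petzka, M. Trimmel, C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. *Northern Lights Deep Learning Workshop*, 2020.

M. Phuong, C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.

M. O. Rabin. Recursive unsolvability of group theoretic problems. *Ann. of Math.*, 1958.

P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.

D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

M. Schaefer, D. Štefankovič. Beyond the existential theory of the reals. *Theory Comput. Syst.*, 2024.

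T. Serra, A. Kumar, S. Ramalingam. Lossless compression of deep neural networks. *CPAIOR*, 2020.

H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.

Y. Zhang, H. Bölcskei. Complete identification of deep ReLU networks through Łukasiewicz logic. arXiv:2602.00266, 2026.

# A APPENDIX

| Statement | Proof |
|---|---|
| Lemmas 1, 2, 3 | Section A.1 |
| Lemma 4 | Section A.2 |
| Lemma 5 | Section A.4, using Lemmas A.1 to A.3 |

## A.1 BILINEAR SENTENCES

**Proof of Lemma 1.** The half-space $\lambda(\mathbf y)\le0$ is defined by $\min\{x_0,\lambda(\mathbf y)x_0\}$. Since $y_i+2>0$ on the cube, the formula

$$\min\{x_0,\ \ y_jx_0-x_1,\ \ (y_i+2)x_1-(y_n+2y_j)x_0\}$$

takes a positive value exactly when $(y_i+2)y_j>y_n+2y_j$. So it defines $y_iy_j\le y_n$. Negating its last two forms gives the reverse inequality.

If $F$ and $F'$ use disjoint $\mathbf x$-variables, then $\max\{F,F'\}$ defines the intersection of their sets and $\min\{F,F'\}$ defines the union. $\square$

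We use the following standard bound. There is a polynomial $\kappa$ such that every nonempty set defined by a formula of length $n$, with one block of quantifiers and rational polynomials of degree at most two, contains a point of norm at most $2^{2^{\kappa(n)}}$. Indeed, quantifier elimination yields singly exponentially many polynomials of singly exponential degree and bit-size (Basu et al., 2006, Theorem 14.16). The radius bound of Basu & Roy (2010) then applies.

**Proof of Lemma 2.** Write $\neg\Phi$ as a monotone combination of atoms $A\ge0$ and $A>0$. Homogenise in $\mathbf x$ with a new variable $x_0$, and add the conjunct $x_0>0$. Call the result $\Psi$. The sentence says that $\Psi(\mathbf y,\cdot)$ is unsatisfiable for some $\mathbf y$.

For $\delta>0$, define $\Psi_\delta$ using one more variable $\tau$. Replace $A\ge0$ by $A+\delta\tau>0$, replace $A>0$ by $A-\tau>0$, and add the conjunct $\tau>0$. We claim that, for fixed $\mathbf y$, $\Psi$ is satisfiable if and only if every $\Psi_\delta$ is.

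A solution of $\Psi$ solves $\Psi_\delta$ for small $\tau$. Conversely, normalise $\tau=1$. Along some sequence $\delta\to0$, the same set of atoms is satisfied. For these atoms, consider the corresponding linear system of inequalities $A\ge-\delta$ and $A\ge1$. The values of $\delta$ for which it is solvable form a projection of a polyhedron, which is closed. So it is solvable at $\delta=0$, which satisfies $\Psi$.

The sentence is therefore true exactly when the set

$$\{(\mathbf y,\delta,\rho)\mid\delta>0,\ \delta\rho=1,\ \Psi_\delta(\mathbf y,\cdot)\text{ is unsatisfiable}\}$$

is nonempty. By the bound above, we may then take $\|\mathbf y\|\le1/\delta_0$ and $\delta\ge\delta_0$, where $\delta_0=2^{-2^\kappa}$ and $\kappa$ is polynomial in the input length. Unsatisfiability persists as $\delta$ decreases. So the sentence is true exactly when $\Psi_{\delta_0}(\mathbf y'/\delta_0,\cdot)$ is unsatisfiable for some $\mathbf y'\in[-1,1]^k$.

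Multiply each atom by $\delta_0$. It becomes a strict homogeneous linear inequality with coefficients affine in $(\mathbf y',\delta_0,\delta_0^2)$. Replace $\wedge$ by $\min$ and $\vee$ by $\max$. Finally, use Lemma 1 to add parameters with $t_0=\frac12$ and $t_{n+1}=t_n^2$, and substitute $t_\kappa$ for $\delta_0$ and $t_{\kappa+1}$ for $\delta_0^2$. $\square$

**Proof of Lemma 3.** Writing each variable as a difference, we may let $\mathbf x$ range over the nonnegative orthant. For every product $y_ix_t$, introduce a parameter $y_{it}$ and variables $u_{it}\ge0$ and $v_{it}$. Let $F^*(\mathbf x,\mathbf v)$ be $F$ with each $y_ix_t$ replaced by $v_{it}$, and let $C$ bound the absolute values of its coefficients. Define $\tilde F(\mathbf x,\mathbf u,\mathbf v)$ as the maximum of all the expressions

$$F^*(\mathbf x,\mathbf v)-C\sum_{i,t}|u_{it}-x_t|,\qquad |v_{it}|-u_{it},\qquad v_{it}-v_{it'}-|u_{it}-u_{it'}| .$$

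Write $\mathbf y\odot\mathbf u$ for the vector $(y_{it}u_{it})$.

Suppose $\tilde F(\mathbf x,\mathbf u,\mathbf y\odot\mathbf u)\le0$ for all $\mathbf x,\mathbf u\ge\mathbf 0$. Taking all $u_{it}=1$ shows that $y_{it}$ equals some $y_i\in[-1,1]$ independent of $t$. Taking $u_{it}=x_t$ then shows that $(y_i)\in Y(F)$. Conversely, if $y_{it}=y_i\in[-1,1]$, then $|y_iu_{it}-y_ix_t|\le|u_{it}-x_t|$, and so

$$\tilde F(\mathbf x,\mathbf u,\mathbf y\odot\mathbf u)\le\sigma\big(F((y_i),\mathbf x)\big). \tag{5}$$

It remains to flatten $\tilde F$. Since $\max\{a,b\}=b+\sigma(a-b)$, it is computed by polynomially many steps $g_n=\sigma(\lambda_n)$, $n\in[K]$, followed by an output $\lambda_{\rm out}$. Each $\lambda$ is a linear form in $\mathbf x,\mathbf u,\mathbf v$ and the earlier $g$'s. Now treat the $g_n$ as free variables. Put $\mathbf w=(\mathbf x,\mathbf u,\mathbf v^+,\mathbf v^-,\mathbf g)\ge\mathbf 0$ and

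$$\pi=\sum_n|g_n-\sigma(\lambda_n)|+\sum_{i,t}|y_{it}u_{it}-v_{it}|,\qquad V_{\mathbf y}=\frac{\lambda_{\rm out}}{\Lambda}-\pi .$$

Here $\Lambda=(D+1)^{K+1}$, where $D$ bounds the $\ell_1$-norms of the forms.

Compare $\mathbf w$ with the exact computation on $(\mathbf x,\mathbf u,\mathbf y\odot\mathbf u)$. By induction, the entries of $\mathbf v$ and $g_1,\dots,g_n$ are each wrong by at most $(D+1)^n\pi$. So $\lambda_{\rm out}$ is wrong by at most $\Lambda\pi$, and for every real $\mathbf y$,

$$V_{\mathbf y}(\mathbf w)\le\tilde F(\mathbf x,\mathbf u,\mathbf y\odot\mathbf u)/\Lambda. \tag{6}$$

Equality holds when $\pi=0$, which can be arranged for all $\mathbf x,\mathbf u$. Hence $Y(V)$ is as claimed.

Finally, $V$ has the form (3). Indeed, $\lambda=\sigma(\lambda)-\sigma(-\lambda)$, and for $g\ge0$ we have

$$|g-\sigma(\lambda)|=\sigma(g)-\sigma(\lambda)+2\sigma(\lambda-g).\qquad\square$$

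## A.2 HIDDEN WEIGHTS

**Proof of Lemma 4.** For $m\ge0$ we have $\sigma(m+e)+\sigma(m-e)\ge|e|$. The terms $c_j$ change the total contribution of the non-veto units by at most $c$. Therefore

$$S_{\mathbf y}\le V_{\mathbf y}(\mathbf w)+c+\ell_1+\ell_2+\ell_3-(2E-B)\le V_{\mathbf y}(\mathbf w)+Q. \tag{7}$$

Let $\mu=\min\mathcal L$. Each of the two brackets in $B$ is at most $\sigma(\hat\beta_n)-\sigma(\hat\beta_n-\mu)\le\sigma(\mu)$. So $Q>0$ implies $\mu>c$. In that case, for each $i$, either $u_i=0$ or $m_i>u_i+|v_i|+c$. In the second case both units of pair $i$ are active for all $|y_i|\le1$, and their sum does not depend on $y_i$.

Hence, for $\mathbf y\in[-1,1]^k$, we have $S_{\mathbf y}=S_{\mathbf 0}$ wherever $Q>0$, and so $f=\sigma(\min\{S_{\mathbf y},Q\})$ everywhere. With (7),

$$0\le\sigma(S_{\mathbf y})-f\le\sigma(S_{\mathbf y}-Q)\le\sigma(V_{\mathbf y}(\mathbf w)).$$

In particular, $h_{\theta(\mathbf y)}=f$ for $\mathbf y\in Y(V)$.

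Conversely, let $\mathbf y\in\mathbb R^k$ and suppose $h_{\theta(\mathbf y)}=f$ on $\mathcal Z$. By homogeneity this holds everywhere. Given $\mathbf w\ge\mathbf 0$, set $\hat{\mathbf w}=\mathbf w$, set the masks, lifts and controls to zero, and take $\hat\beta_1,\hat\beta_2\le\min\{0,\mu\}$. Then $B=E=0$, so $f=0$ and $S_{\mathbf y}=V_{\mathbf y}(\mathbf w)$. Thus $V_{\mathbf y}(\mathbf w)\le0$. $\square$

From now on, $\mathbf p$ and $\mathbf W_l$ refer to $\theta(\mathbf 0)$. On the open cone $\mathcal P=\{0<S_{\mathbf 0}<Q\}$ we have $f=G(\mathbf p)$.

A *steering set* $T$ consists of one control of each label for every second-layer unit. The column of $\mathbf W_2$ belonging to a control of unit $j\ne0$ is $\pm\mathbf e_j+28\mathbf e_0$. For a control of the veto it is $28\mathbf e_0$. So the columns indexed by $T$ have rank $r$.

**Lemma A.1** (Observation points). *Let $T$ be a steering set, $a\notin T$ a first-layer unit, and $j$ a second-layer unit such that the edge from $a$ to $j$ is not hidden. Then some $\mathbf z\in\mathcal P\cap\mathcal Z$ has the following properties.*

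1. *It lies on $\mathcal H_a$ and on no other first-layer hyperplane. Its active controls are exactly those in $T$.*
2. *The entry $p_j(\mathbf z)$ is the only zero entry of $\mathbf p(\mathbf z)$.*
3. *All units $u_i$ other than $a$ are inactive. If $a=u_i$, both units of pair $i$ are active.*

*Proof.* Start from the following input.

- Put $(\hat u_i,\hat m_i)=(-1,0)$ for each $i$, except that $(\hat u_i,\hat m_i)=(0,1)$ if $a=u_i$.
- Put $\hat\beta_1=\hat\beta_2=1$, except that $\hat\beta_n=0$ if $a=\beta_n$.
- Choose $n\in[3]$ such that $a\ne\ell_n$ and $j$ is not the $n$th lift unit, and put $\hat\ell_n=3$.
- Give the controls in $T$ a common positive value with $c<1/28$.
- Set all other coordinates to zero.

Every form in $\mathcal L$ equals $1$, so the point lies on $\mathcal H_a$ also when $a$ is a gate. We have $B\ge7$ and $p_0=6+28c-B<0$. Moreover $\mathbf w=\mathbf 0$ and all signed control sums vanish. So $S_{\mathbf 0}\in\{1,3\}$, and $p_j=0$ unless $j$ is the veto.

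If $j$ is the veto, raise one of its controls in $T$ until $p_0=0$. This leaves $S_{\mathbf 0}$ unchanged. In either case $p_0\le0$ gives $Q\ge B/2>3$, so the point lies in $\mathcal P$.

Now perturb the coordinates outside $T$ slightly within $\mathcal H_a$, so as to leave all other hyperplanes and make the remaining controls negative. The columns of $T$ have rank $r$, so a small correction of the coordinates in $T$ achieves property 2. Finally, scale the point into $\mathcal Z$. $\square$

## A.3 THE UPPER LAYERS

At least two of the signs $\varepsilon_j$ are positive, and at least one is negative. In particular, the open cone $\{G>0\}$ meets every coordinate hyperplane.

**Lemma A.2.** *If $G(\boldsymbol\tau+\boldsymbol\varphi)=G(\boldsymbol\tau)$ for all $\boldsymbol\tau$ in an open set that meets $\{\tau_j=0\}$, then $\varphi_j=0$.*

*Proof.* The right side has a fold on $\{\tau_j=0\}$. The left side has folds only on the hyperplanes $\{\tau_i=-\varphi_i\}$. $\square$

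**Lemma A.3.** *Let $\mathbf p,\mathbf p'$ be affine maps into $\mathbb R^r$, with $\mathbf p$ surjective and $\mathbf p(\mathbf t^*)=\mathbf 0$. Suppose that near $\mathbf t^*$,*

$$\gamma\,\sigma\Big(\sum_{j}\varepsilon_j'\sigma(p_j')+b\Big)+b'=\sigma(G(\mathbf p)).$$

*Then, after permuting and positively rescaling the units on the left, $\mathbf p'=\mathbf p$, $\boldsymbol\varepsilon'=\boldsymbol\varepsilon$, $\gamma=1$ and $b=b'=0$.*

*Proof.* Fix $j$ with $\varepsilon_j=1$. Arbitrarily close to $\mathbf t^*$, the hyperplane $\{p_j=0\}$ has relatively open parts where $G(\mathbf p)>0$, and others where $G(\mathbf p)<0$. The right side has a fold on the former and none on the latter. So it cannot be computed with one hidden layer on any neighbourhood of $\mathbf t^*$.

It follows that the argument $S'$ of the outer $\sigma$ on the left vanishes at $\mathbf t^*$. Evaluating there gives $b'=0$. The right side takes positive values, so $\gamma>0$, and we rescale to $\gamma=1$.

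Now $S'=G(\mathbf p)$ wherever the latter is positive. So $S'$ has folds on the $r$ distinct hyperplanes $\{p_j=0\}$. It has only $r$ units, so after permuting and rescaling, $p_j'=\pm p_j$. Comparing gradient jumps gives $\varepsilon_j'=\varepsilon_j$.

Since $\sigma(-t)=\sigma(t)-t$, the difference $S'-G(\mathbf p)$ equals $b-\sum\varepsilon_jp_j$, summed over the reversed units. It vanishes on an open set and $\mathbf p$ is surjective. Hence no unit is reversed and $b=0$. $\square$

## A.4 PROOF OF LEMMA 5

For every second-layer unit, designate $s$ of its $+$ controls and one of its $-$ controls as *markers*. Call the remaining controls *bulk*. The number of first-layer units that are not bulk is $\nu=n_0+r(s+1)\le s^2+s$. Since $s\ge22$,

$$d_1\le s+4s^3<2^s-1,\qquad q-s\ge\nu+2r. \tag{8}$$

Let $\mathbf p'(\mathbf z)$ be the vector of second-layer pre-activations of $\eta$. A *competitor hyperplane* is the zero set of a non-constant first-layer pre-activation of $\eta$.

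**Step 1: a point where all second-layer folds meet.** Fix a second-layer unit $j$, and restrict the $d_1$ rows of $\mathbf W_1'$ to its $+$ markers. By (8), some nonempty set $I_j$ of these markers is not the support of any restricted row.

Fix the non-marker coordinates by setting $\hat u_i=-1$ and $\hat\beta_1=\hat\beta_2=1$, with all others zero. Let the markers range over the open orthant on which exactly the sets $I_j$ and the $-$ markers are positive. On this orthant,

$$p_j=c_j\quad(j\ne0),\qquad p_0=28c-14 .$$

So $\mathbf p$ is affine there. Let $\mathbf D$ be its Jacobian with respect to the markers.

Consider a combination $\boldsymbol\lambda^\top\mathbf D$ with $\boldsymbol\lambda\neq\mathbf 0$. If $\lambda_0\ne0$, its restriction to the $+$ markers of the veto has support $I_0$. Otherwise some other $\lambda_j$ is nonzero, and its restriction to the $+$ markers of $j$ has support $I_j$. Hence $\mathbf D$ has rank $r$, and its row space contains no nonzero marker part of a row of $\mathbf W_1'$.

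The zero set $\mathcal X$ of $\mathbf p$ in the orthant is nonempty: balance each $c_j$, then scale the markers to $c=\frac12$. It is relatively open in a translate of $\ker\mathbf D$. Replace $\mathcal X$ by a small positive multiple that meets $\mathcal Z$.

Choose $\mathbf z^*\in\mathcal X\cap\mathcal Z$ lying only on those competitor hyperplanes that contain all of $\mathcal X$. The marker part of the normal of such a hyperplane lies in the row space of $\mathbf D$, so it is zero. Consequently, near $\mathbf z^*$, the map $\mathbf p'$ is a linear function of the markers plus a continuous function of the other coordinates. The same is true of $\mathbf p$.

**Step 2: the upper layers agree.** At $\mathbf z^*$ we have $S_{\mathbf 0}=0<B/2=Q$, so $f=\sigma(G(\mathbf p))$ nearby. Apply Lemma A.3, varying only the markers. After replacing $\eta$ by a parametrically equivalent network, we obtain

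$$h_\eta=\sigma(G(\mathbf p')).$$

Moreover, near $\mathbf z^*$ the difference $\mathbf p'-\mathbf p$ does not depend on the markers.

Fix the other coordinates at any values sufficiently close to those of $\mathbf z^*$. As the markers vary near those of $\mathbf z^*$, the vector $\mathbf p$ covers a neighbourhood of $\mathbf 0$. Where $G(\mathbf p)>0$ we have $G(\mathbf p')=G(\mathbf p)$. Lemma A.2 therefore gives

$$\mathbf p'=\mathbf p\quad\text{on a neighbourhood of }\mathbf z^*. \tag{9}$$

**Step 3: the first-layer hyperplanes agree.** Every bulk hyperplane passes through $\mathbf z^*$, and $\mathbf p$ has a fold on it. By (9), each of them is a competitor hyperplane. Call a first-layer unit of $\eta$ *spare* if it does not have a bulk hyperplane. There are at most $\nu$ spare units. Let $U$ be the span of the bulk parts of their weight rows, so that $\dim U\le\nu$.

Each second-layer unit has at least $\nu+2r$ bulk controls of each label. We can therefore choose greedily a steering set $T$ of bulk controls whose coordinate vectors are linearly independent modulo $U$.

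Consider inputs off the competitor hyperplanes at which the active bulk controls are exactly $T$. The Jacobian of $\mathbf p$ with respect to the bulk coordinates is then a fixed matrix $\boldsymbol\Gamma$ of rank $r$, with rows supported on $T$. The corresponding Jacobian $\boldsymbol\Gamma'(\mathbf z)$ of $\mathbf p'$ is a sum of two terms. The non-spare units contribute a matrix that depends only on $T$. The spare units contribute a matrix with rows in $U$.

By (9), $\boldsymbol\Gamma'=\boldsymbol\Gamma$ at such inputs near $\mathbf z^*$. Hence the rows of $\boldsymbol\Gamma'(\mathbf z)-\boldsymbol\Gamma$ lie in $U$ at all such inputs. By the choice of $T$,

$$\operatorname{rank}\boldsymbol\Gamma'(\mathbf z)=r. \tag{10}$$

Now let $a$ be a non-bulk unit of $\theta(\mathbf 0)$, and suppose that $\mathcal H_a$ is not a competitor hyperplane. By construction, $a$ has a non-hidden edge to some $j$ with $\mathbf W_2[j,a]\ne0$. Take the observation point for $(T,a,j)$.

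Near it, both signs of $p_j$ occur on $\mathcal H_a$. The gradient jumps of $f$ across $\mathcal H_a$ for these two signs differ by $\varepsilon_j\mathbf W_2[j,a]\,\boldsymbol\omega_a$. So on a relatively open part of $\mathcal H_a$, the jump is a nonzero multiple of $\boldsymbol\omega_a$.

Choose a point of this part that lies on no competitor hyperplane. Near it, $\mathbf p'$ is affine and $f$ is a function of $\mathbf p'$. The jump is therefore a linear combination of the rows of the Jacobian of $\mathbf p'$. Its bulk part is zero, so by (10) the combination is trivial. This is a contradiction.

All $d_1$ hyperplanes $\mathcal H_a$ are thus competitor hyperplanes. After permuting and rescaling its first layer, the units of $\eta$ are $\sigma(\pm\boldsymbol\omega_a\cdot\mathbf z)$.

**Step 4: the non-hidden weights agree.** Varying one bulk coordinate in (9) shows that its unit has the same orientation and the same outgoing weights in both networks. Hence $\mathbf p'-\mathbf p$ does not depend on the bulk coordinates anywhere.

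Let $a$ be non-bulk, and suppose the edge from $a$ to $j$ is not hidden. Near the observation point for $(T,a,j)$ we have $G(\mathbf p')=G(\mathbf p)$. Fix the coordinates outside $T$ at any sufficiently close values. As the coordinates in $T$ vary, $\mathbf p$ covers an open set that meets $\{p_j=0\}$. By Lemma A.2,

$$p_j'=p_j\quad\text{near the observation point}. \tag{11}$$

Comparing gradient jumps across $\mathcal H_a$ gives $\mathbf W_2'[j,a]=\mathbf W_2[j,a]$.

**Step 5: orientations and biases.** Let $R$ be the set of reversed first-layer units of $\eta$. Then

$$\mathbf p'(\mathbf z)=\mathbf W_2'\,\sigma(\mathbf W_1\mathbf z)+\mathbf b_2'-\sum_{a\in R}\mathbf W_2'[:,a]\,(\boldsymbol\omega_a\cdot\mathbf z).$$

For each $j$, apply (11) with the first-layer unit $\ell_1$. All $u_i$ vanish near that observation point, so the $j$th entry of the first term equals $p_j$. It follows that $\mathbf b_2'=\mathbf 0$ and

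$$\sum_{a\in R}\mathbf W_2'[j,a]\,\boldsymbol\omega_a=\mathbf 0\qquad\text{for every }j. \tag{12}$$

Gates have zero weight into every $j\ne0$, and all other $\boldsymbol\omega_a$ are distinct coordinate vectors. Equation (12) for the pair units therefore shows that no mask lies in $R$.

Next take $j=0$ and consider the coefficient of $\hat m_i$ in (12). It equals $-7$ times the number of reversed gates that involve $\hat m_i$. So no gate lies in $R$.

The remaining $\boldsymbol\omega_a$ are linearly independent, and every unit has a nonzero non-hidden outgoing weight. Hence $R=\emptyset$.

**Step 6: the hidden weights.** The network $\eta$ now equals $\theta(\mathbf 0)$ except on the hidden edges. Let $y_i^\pm$ be its weights from $u_i$ to $(i,\pm)$. Take an observation point with $a=u_i$. There $\mathbf p'=\mathbf p$, so both units of pair $i$ are active nearby in both networks. On that neighbourhood,

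$$0=G(\mathbf p')-G(\mathbf p)=-(y_i^++y_i^-)\,u_i .$$

So $y_i^-=-y_i^+$, and $\eta=\theta(\mathbf y)$ with $y_i=y_i^+$.

Finally, return to the original $\eta$ and consider (2) with $\theta=\theta(\mathbf y)$. The rows of $\mathbf W_1$ are nonzero, pairwise non-proportional integer vectors, so $\mathbf W_1'$ determines $\mathbf M_1$. The control columns of $\mathbf W_2$ are integer, have rank $r$ and do not depend on $\mathbf y$. So $\mathbf M_1$ and $\mathbf W_2'$ determine $\mathbf M_2$, and then $\mathbf y$.

Among the networks that compute $f$, the permutation in $\mathbf M_1$ is locally constant in $\eta$. Given that permutation, $\mathbf M_1$, $\mathbf M_2$ and $\mathbf y$ are rational functions of $\eta$ with rational coefficients and non-vanishing denominators. This proves uniqueness, continuity and the statement about fields. $\square$
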